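\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\mathbf D}
\newcommand{\by}{\mathbf y}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\nn}{\mathsf n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{Right-censored expectile regression with a growing number of variables: limit laws and oracle properties}
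\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the accelerated failure time model with a fixed number $p$ of variables, the censored expectile estimator is asymptotically normal and its adaptive LASSO version has the oracle property. We let $p$ grow with the sample size $n$, keeping the number of relevant variables fixed. For general designs, normality around the true parameter holds when $p=o(n^{1/2})$, and this range cannot be enlarged. When the added variables are Gaussian, we find the limit law at scale $n^{-1/2}$ whenever $\lim p/n<\kappa^*$. Here $\kappa^*$ is the probability of being uncensored, above which the estimator is no longer unique. If $\lim p/n>0$, this law requires no follow-up condition. Although the estimator is then inconsistent in general, the adaptive LASSO built on it keeps the oracle property, provided that the limits of the relevant coefficients are non-zero. This also holds for independent non-Gaussian variables, and the condition on the tuning parameter is sharp in order. A minimum-norm first step extends the oracle property to exponentially many Gaussian variables.

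\medskip\noindent\textbf{Keywords}: accelerated failure time, right-censoring, expectile, adaptive LASSO, Kaplan--Meier weights, proportional asymptotics.

\noindent\textbf{MSC 2020 Subject Classification}: 62N02, 62F12, 62J07, 60F05.
\end{abstract}

\section{Introduction}

The accelerated failure time (AFT) model is a linear regression for the logarithm of a survival time. Under right-censoring it can be fitted by weighting each uncensored observation by the inverse of a Kaplan--Meier estimator. For least squares this goes back to Stute (1993, 1996). Seipp et al.\ (2021) used inverse weights with the expectile loss of Newey and Powell (1987). Ciuperca (2024) proved that the censored expectile estimator is $n^{1/2}$-consistent and asymptotically normal. She then used it as the first step, or pilot, of the adaptive LASSO of Zou (2006) and obtained the oracle property. Ciuperca (2025) extended this to estimators aggregated over blocks of data. In both papers the number $p$ of variables is fixed.

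For growing $p$, penalized expectile regression without censoring is studied by Gu and Zou (2016) and Ciuperca (2021). Kaplan--Meier weighted least squares with nonconvex penalties is studied by Huang and Ma (2010), Hu and Chai (2013) and Cheng et al.\ (2022). Huang et al.\ (2008) observed that the adaptive LASSO can tolerate an inconsistent pilot, and Wang and Leng (2016) used the minimum-norm interpolator for screening. We use both ideas.

Unpenalized M-estimators with $p=o(n)$, including their bias of order $p/n$, are treated by Huber (1973) and Mammen (1989). When $p/n$ has a positive limit, their first-order behavior is described by a few scalar equations (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018; Sur and Cand\`es, 2019). In logistic and single-index models, Zhao et al.\ (2022) and Bellec (2022) prove normality for coordinates whose standardized true value tends to zero. Sterzinger (2026) finds the limit of a fitted logistic intercept. Louart (2026) proves a central limit theorem for regularized M-estimators using higher derivatives of the loss. In our problem the coefficients of interest do not tend to zero, the second derivative of the loss jumps, and the weights depend on the whole sample and may be unbounded. We are not aware of an earlier limit law for a Kaplan--Meier weighted estimator with $p$ proportional to $n$.

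This paper extends Theorems 1 and 3 of Ciuperca (2024) in three ways. First, asymptotic normality holds for general designs with $p=o(n^{1/2})$, and this range is optimal. We also correct the asymptotic variance. Second, for Gaussian added variables, we give the limit law all the way to the proportion of uncensored observations. Third, we prove the oracle property in this range and beyond it.

The limit law rests on a local form of the Crofton and Steiner formulas of integral geometry (Schneider and Weil, 2008). These formulas were applied to random convex programs by Amelunxen et al.\ (2014), and Goldstein et al.\ (2017) derived central limit theorems for intrinsic volumes from the Steiner formula. The passage to non-Gaussian variables uses Lindeberg's method, as in Han and Shen (2023).

Section 2 gives the model and the assumptions, Section 3 the results, and Section 4 the proofs.

\section{Model and assumptions}

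We write $\|\cdot\|$ for the Euclidean or operator norm, $\PP_n$ for the average over the $n$ observations and $\Rightarrow$ for convergence in law. The letters $c,C$ denote positive constants independent of $n$, and ``w.h.p.'' means with probability tending to one. For a fixed $\tau\in(0,1)$, put
\[
h(x)=2|\tau-\one_{x<0}|,\qquad \rho(x)=h(x)x^2/2,\qquad \psi(x)=\rho'(x)=h(x)x,
\]
and let $h_-\le h_+$ be the two values of $h$. The model is
\[
\log T_i=X_i^\top\beta^0+\varepsilon_i,\qquad X_i=(U_i,Z_i)\in\R^k\times\R^d,\qquad \beta^0=(b^0,0),\qquad i=1,\dots,n.
\]
The integer $k$, the vector $b^0$ and the law of $(U,\varepsilon,\cC)$ are fixed, where $\cC$ is the censoring time. The dimension $d=p-k$ depends on $n$. The estimators do not use the partition of $X$. We observe $X_i$, $Y_i=\min(T_i,\cC_i)$ and $\delta_i=\one_{T_i\le\cC_i}$. Put
\[
Y^*=\log Y,\quad G_0(t)=\PP[\cC>t],\quad y(t)=\PP[Y\ge t],\quad \kappa^*=\PP[\delta=1],\quad \kappa_n=d/n.
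\]
With $\bar Y(t)=\sum_i\one_{Y_i\ge t}$, the Kaplan--Meier estimator of $G_0$ and the weights are
\[
\widehat G_n(t)=\prod_{Y_i\le t}\big(1-1/\bar Y(Y_i)\big)^{1-\delta_i},\qquad \widehat w_i=\delta_i/\widehat G_n(Y_i),\qquad w_i=\delta_i/G_0(Y_i).
\]
(The exponent $\delta_i$ printed in Ciuperca (2024) would estimate the survival function of $T$.) The first two assumptions below are in force throughout.
\begin{description}
\item[(H1)] The vectors $(X_i,\varepsilon_i,\cC_i)$ are i.i.d., $\cC$ is independent of $(X,\varepsilon)$, $G_0$ is continuous, and the law of $\varepsilon$ given $U$ has no atoms.
\item[(H2)] $\E\varepsilon^4+\E\|U\|^4<\infty$, and $\E[\delta UU^\top]$ is positive definite.
\item[(H3)] $\E[\psi(\varepsilon)X]=0$, and $G_0(T)\ge c$ almost surely.
\end{description}
The second part of (H3) is the follow-up condition in the form in which Ciuperca (2024) uses it: the weights are bounded and $\E[w\mid X,\varepsilon]=1$. Each theorem uses one of the following design conditions.
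\begin{description}
\item[(H4)] $\E(a^\top X)^2\ge c$ and $\E(a^\top X)^4\le C$ for all unit vectors $a$.
\item[(H5)] $Z$ is independent of $(U,\varepsilon)$. Its coordinates are independent, with mean $0$, variance $1$ and $\E\exp(Z_j^2/C)\le2$.
\item[(H6)] (H5) holds with $Z\sim\mathcal N(0,I_d)$.
\end{description}
The case of fixed $p$ is $d=0$, in which (H4) follows from (H2).

Let $\Lambda=-\log G_0$ and $M(t)=(1-\delta)\one_{Y\le t}-\Lambda(\min(t,Y))$. For a square-integrable variable or vector $a$ that vanishes when $\delta=0$, define
\[
\cK[a]=-\int_0^\infty \frac{\E[a\,G_0(Y)\one_{Y\ge s}]}{y(s)}\,dM(s).
\]
This centered function of $(Y,\delta)$ accounts for the estimation of $G_0$.

\section{Estimators and asymptotic behavior}

The censored expectile estimator is
\begin{equation}\label{pilot}
\widetilde\beta_n=(\widetilde b_n,\widetilde\theta_n)=\operatorname*{arg\,min}_{\beta\in\R^k\times\R^d}\ \sum_{i=1}^n\widehat w_i\,\rho(Y_i^*-X_i^\top\beta).
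\end{equation}
With $q(s)=\E[\psi(\varepsilon)X\one_{T\ge s}]$, let
\[
S_1=\E\Big[\frac{\psi^2(\varepsilon)XX^\top}{G_0(T)}\Big],\qquad S_2=\int_0^\infty\frac{q(s)q(s)^\top}{y(s)}\,d\Lambda(s),\qquad S_3=\E[h(\varepsilon)XX^\top].
\]

\begin{theorem}\label{th1}
Assume (H3), (H4) and $p=o(n)$.

(i) $\|\widetilde\beta_n-\beta^0\|=O_\PP(\sqrt{p/n})$.

(ii) Let $p=o(n^{1/2})$. Unless $d=0$, assume that $\varepsilon$ has a conditional density given $X$ bounded by $C$. If $a_n$ are unit vectors with $a_n^\top S_3^{-1}(S_1-S_2)S_3^{-1}a_n\to v^2$, then $\sqrt n\,a_n^\top(\widetilde\beta_n-\beta^0)\Rightarrow\mathcal N(0,v^2)$.
\end{theorem}

\begin{remark}\rm
Ciuperca (2024) has $S_1+S_2$ in place of $S_1-S_2$. The weighted score and the Kaplan--Meier term are correlated, and their cross terms add up to $-2S_2$. That estimating $G_0$ reduces the variance is classical; see Bang and Tsiatis (2000).
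\end{remark}

For larger $p$ the centering changes. Let $\xi\sim\mathcal N(0,1)$ be independent of the data. For $\kappa\ge0$ and $\vartheta=(b,\sigma,t)\in\R^k\times(0,\infty)^2$, put
\begin{equation}\label{defs}
s=Y^*-U^\top b+\sqrt\kappa\,\sigma\xi,\qquad \ell=\frac{\delta\,t\,h(s)}{g+\kappa t\,h(s)},\qquad \zeta=\frac{\ell s}{\sigma},\qquad g=G_0(Y),
\end{equation}
and consider the $k+2$ equations
\begin{equation}\label{sys}
\E[\zeta U]=0,\qquad \E\ell=1,\qquad \E\zeta^2=1.
\end{equation}
We need the following vectors of $\R^{k+2}$:
\[
\Psi=(\zeta U,\ \zeta\xi,\ \sqrt\kappa\zeta^2),\quad \nu=(U,\ \xi,\ 2\sqrt\kappa\zeta),\quad \iota=(0_k,1,1),\quad \mu=(0_k,1,2).
\]
A dot denotes the derivative in $g$, so that $\dot\Psi=-\nu\zeta/(g+\kappa th(s))$. At a solution of (\ref{sys}), define the square matrix
\[
J=(J_b,J_\sigma,J_t)=\big(-\E[\ell\nu U^\top],\ \ \E[\ell\nu\xi]-\mu,\ \ \mu-\sqrt\kappa\,\E[\ell\nu\zeta]\big).
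\]

\begin{proposition}\label{pr}
(i) For $0<\kappa<\kappa^*$, system (\ref{sys}) has a unique solution $\vartheta(\kappa)=(b(\kappa),\sigma(\kappa),t(\kappa))$. It is continuous in $\kappa$, and $J$ is invertible.

(ii) Under (H3) the same holds on $[0,\kappa^*)$, with $b(0)=b^0$, $t(0)=1/\E h(\varepsilon)$ and $\sigma^2(0)=t^2(0)\E[\psi^2(\varepsilon)/G_0(T)]$.

(iii) Under (H3), if $U$ is bounded and $b_j^0\ne0$, then $b_j(\cdot)$ has only finitely many zeros in each compact subset of $[0,\kappa^*)$.
\end{proposition}

Let $L$ consist of the first $k$ rows of $-\sigma J^{-1}$. With everything evaluated at $\vartheta(\kappa)$, set
\[
V(\kappa)=L\big\{\Var\big(\Psi+\cK[\dot\Psi]\big)-2\iota\iota^\top\big\}L^\top .
\]
The matrix $V(0)$ equals $S_3^{-1}(S_1-S_2)S_3^{-1}$ computed with $X=U$. The next theorem is our main limit law.

\begin{theorem}\label{th2}
Assume (H6), $d\to\infty$ and $\kappa_n\to\kappa\in[0,\kappa^*)$. If $\kappa=0$, assume also (H3). Then, for all unit vectors $a_n\in\R^d$,
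\[
\sqrt n\begin{pmatrix}\widetilde b_n-b(\kappa_n)\\ a_n^\top\widetilde\theta_n\end{pmatrix}\Rightarrow\mathcal N\left(0,\begin{pmatrix}V(\kappa)&0\\0&\sigma^2(\kappa)\end{pmatrix}\right),
\qquad \frac nd\|\widetilde\theta_n\|^2\overset{\PP}{\longrightarrow}\sigma^2(\kappa).
\]
\end{theorem}

If $\kappa>\kappa^*$, there are w.h.p.\ fewer uncensored observations than parameters, and (\ref{pilot}) has infinitely many solutions. So the range is maximal, except for the point $\kappa^*$, which we do not treat. For $\kappa>0$ no follow-up condition is needed: $\cC$ may be bounded while $T$ is not. We do not know whether Theorem \ref{th2} holds under (H5) alone.

\begin{corollary}\label{co}
Under the assumptions of Theorem \ref{th2} with $\kappa=0$, let $\varepsilon$ be independent of $U$, with a distribution function having derivative $f_\varepsilon(0)$ at $0$. Put
\[
b^1=\E[h(\varepsilon)UU^\top]^{-1}\Big\{(2\tau-1)f_\varepsilon(0)\sigma^2(0)\,\E U-t(0)\,\E\Big[\frac{h(\varepsilon)\psi(\varepsilon)U}{G_0(T)}\Big]\Big\}.
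\]
If $p/\sqrt n\to x<\infty$, then $\sqrt n(\widetilde b_n-b^0)\Rightarrow\mathcal N(xb^1,V(0))$. If $p/\sqrt n\to\infty$, then $(n/p)(\widetilde b_n-b^0)\to b^1$ in probability.
\end{corollary}

\begin{remark}\rm
Censoring alone creates this bias. In Corollary \ref{co}, take $\tau=1/2$, let $U$ contain an intercept, and let $G_0$ be strictly decreasing. Then $\E[\varepsilon/G_0(T)]>0$, so $b^1\neq0$. Hence $p=o(n^{1/2})$ cannot be weakened in Theorem \ref{th1}(ii). For $\kappa>0$ we have $\E[\varepsilon G_0(T)/(G_0(T)+\kappa t)]<0$, so $b^0$ does not solve (\ref{sys}) and $\widetilde b_n$ is inconsistent.
\end{remark}

For $\gamma>0$, the censored adaptive LASSO expectile estimator is
\[
\widehat\beta_n=\operatorname*{arg\,min}_{\beta\in\R^p}\Big\{\sum_{i=1}^n\widehat w_i\,\rho(Y_i^*-X_i^\top\beta)+\lambda_n\sum_{j=1}^p|\widetilde\beta_{n,j}|^{-\gamma}|\beta_j|\Big\},
\]
where $\widetilde\beta_{n,j}=0$ forces $\beta_j=0$. Let $\cA$ and $\widehat\cA_n$ be the supports of $\beta^0$ and $\widehat\beta_n$. A subscript $\cA$ selects the corresponding subvector or submatrix. We take $p\ge2$ and consider three settings, each with a rate $r_n$ and a limit $b^*$ for the pilot.
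\begin{description}
\item[(a)] (H4) holds, $\max_j|Z_j|\le C$ and $p=o(n)$. Put $r_n=\sqrt{p/n}$ and $b^*=b^0$.
\item[(b)] (H5) holds, $\cA=\{1,\dots,k\}$, $d\to\infty$ and $\kappa_n\to\kappa<\kappa^*$. Put $r_n=\sqrt{\log p/n}$ and $b^*=b(\kappa)$.
\item[(c)] (H6) holds, $\cA=\{1,\dots,k\}$ and $\kappa_n\to\kappa\in(\kappa^*,\infty]$. Take for $\widetilde\beta_n$ the solution of (\ref{pilot}) of smallest norm, multiplied by $p/n$. Put $r_n=\sqrt{\log p/n}$ and
\[
b^*=\big\{(1-\kappa^*/\kappa)I_k+\E[\delta UU^\top]/\kappa\big\}^{-1}\E[\delta UY^*].
\]
\end{description}

\begin{theorem}\label{th3}
Assume (H3) and one of (a), (b), (c). Suppose that $b_j^*\neq0$ for $j\in\cA$ and that $n^{-1/2}\lambda_n\to l_0\in[0,\infty)$. If
\begin{equation}\label{tune}
\frac{\lambda_n}{r_n^\gamma\sqrt{n\log p}}\longrightarrow\infty,
\end{equation}
then:

(i) $\PP[\widehat\cA_n=\cA]\to1$.

(ii) With $\omega^*=(\operatorname{sgn}(\beta_j^0)|b_j^*|^{-\gamma})_{j\in\cA}$,
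\[
\sqrt n(\widehat\beta_{n,\cA}-\beta^0_\cA)\Rightarrow\mathcal N\big(-l_0S_{3,\cA}^{-1}\omega^*,\ S_{3,\cA}^{-1}(S_{1,\cA}-S_{2,\cA})S_{3,\cA}^{-1}\big).
\]
Conversely, in setting (b) with (H6), if the ratio in (\ref{tune}) tends to $0$, then $\PP[\widehat\cA_n=\cA]\to0$.
\end{theorem}

\begin{remark}\rm
For $d=0$, (\ref{tune}) is the condition $n^{(\gamma-1)/2}\lambda_n\to\infty$ of Ciuperca (2024). In (b), a number of variables proportional to $n$ costs only a factor $(\log p)^{(\gamma+1)/2}$, which is unavoidable. For bounded $U$, Proposition \ref{pr}(iii) shows that the condition on $b^*$ in (b) excludes only isolated values of $\kappa$. In (c) it is an actual restriction, and a suitable $\lambda_n$ exists whenever $\log p=o(n^{\gamma/(\gamma+1)})$. If $l_0=0$, the bias of the pilot does not appear in the limit.
\end{remark}

\section{Proofs}

We first control the Kaplan--Meier estimator without any follow-up condition. Put $D_i=\delta_i(\widehat G_n(Y_i)-G_0(Y_i))$, and let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data.

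\begin{lemma}\label{km}
(i) $\sum_iD_i^2=O_\PP(1)$ and $\max_i|D_i|=o_\PP(1)$.

(ii) Let $a$ be a function of $(X,Y,\delta,\xi)$, possibly depending on $n$, which vanishes when $\delta=0$ and satisfies $\E a^2\le C$. Then $n^{-1/2}\sum_ia_iD_i=\sqrt n\,\PP_n\cK[a]+o_\PP(1)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{km}.}
The suprema of $\widehat G_n/G_0$, $\bar Y/(ny)$ and $ny/\bar Y$ over $[0,\max_iY_i]$ are $O_\PP(1)$ (Gill, 1980, Theorem 3.2.1; Shorack and Wellner, 1986, Chapter 10). Let $I(s)$ be the predictable indicator that $\widehat G_n(s-)\le AG_0(s)$ and $0<ny(s)/A\le\bar Y(s)\le Any(s)$. For large $A$, with probability close to one, $I=1$ on that interval. Duhamel's formula then gives
\[
D_i=-\delta_iG_0(Y_i)W(Y_i-),\qquad W(t)=\sum_j\int_0^t\frac{I(s)\widehat G_n(s-)}{G_0(s)\bar Y(s)}\,dM_j(s).
\]
The martingale isometry yields $\E W^2(t)\le A^3n^{-1}\int_0^td\Lambda/y$. The counting process of the uncensored times has compensator $(\bar Y/y)\,dP^1$, where $P^1(dt)=\PP[Y\in dt,\delta=1]$. Hence
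\[
\E\sum_{Y_i>t_0}\delta_iI(Y_i)G_0^2(Y_i)W^2(Y_i-)\le A^4\int_{t_0}^\infty G_0^2(t)\int_0^t\frac{d\Lambda}{y}\,P^1(dt).
\]
Since $\int_s^\infty G_0^2\,dP^1\le G_0^2(s)y(s)$, the right side at $t_0=0$ is at most $A^4\int G_0^2\,d\Lambda\le A^4/2$. Thus $\sum_iD_i^2=O_\PP(1)$. By dominated convergence, $\sum_{Y_i>t_0}D_i^2\to0$ in probability, uniformly in $n$, as $t_0\uparrow t^*=\sup\{t:y(t)>0\}$.

On $[0,t_0]$ with $t_0<t^*$, the classical expansion (Gill, 1980) is
\[
\sqrt n(\widehat G_n-G_0)=-G_0\mathbb M_n+o_\PP(1)\ \text{ uniformly},\qquad \mathbb M_n(t)=n^{-1/2}\sum_j\int_0^t\frac{dM_j}{y},
\]
and $\mathbb M_n$ converges weakly to a continuous process. This completes (i). Approximate $\mathbb M_n$ by step functions and apply Chebyshev's inequality on each step. By Fubini's theorem, this proves (ii) for $a\one_{Y\le t_0}$.

The remaining part of the sum is at most $(\PP_na^2\sum_{Y_i>t_0}D_i^2)^{1/2}$. Moreover, by the Cauchy--Schwarz inequality,
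\begin{equation}\label{tail}
\Var\cK[a\one_{Y>t_0}]\le\E a^2\int G_0^2(s)\,\frac{\PP[\delta=1,\,Y\ge\max(s,t_0)]}{y(s)}\,d\Lambda(s).
\end{equation}
Both bounds vanish as $t_0\uparrow t^*$.\fin

\noindent\textbf{Proof of Theorem \ref{th1}.}
Under (H3), Lemma \ref{km}(i) gives $\widehat w_i-w_i=-w_i^2D_i(1+o_\PP(1))$ uniformly in $i$. So, for every vector function $F$ of $(X,\varepsilon)$, the Chebyshev and Cauchy--Schwarz inequalities give
\begin{equation}\label{lln}
\|\PP_n[\widehat wF]-\E F\|=O_\PP\big((\E\|F\|^2/n)^{1/2}\big).
\end{equation}

(i) If the linear forms of a random $p$-vector have uniformly bounded kurtosis and $p=o(n)$, its empirical second moment matrix is w.h.p.\ at least half the true one (Oliveira, 2016). Apply this to $\delta X$. As $\widehat w_i\ge\delta_i$, the criterion (\ref{pilot}) divided by $n$ is w.h.p.\ $c$-strongly convex. By (\ref{lln}), its gradient at $\beta^0$ is $O_\PP(\sqrt{p/n})$. This proves (i).

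(ii) Put $\Delta=\widetilde\beta_n-\beta^0$ and $x=a_n^\top S_3^{-1}X$. We have $|\psi(\varepsilon-u)-\psi(\varepsilon)+h(\varepsilon)u|\le2(|u|-|\varepsilon|)_+$. The equation $\PP_n[\widehat wx\psi(\varepsilon-X^\top\Delta)]=0$, together with (\ref{lln}) for $F=h(\varepsilon)xX$, gives w.h.p.
\[
|a_n^\top\Delta-\PP_n[\widehat wx\psi(\varepsilon)]|\le O_\PP(p/n)+C\,\PP_n\big[|x|(|X^\top\Delta|-|\varepsilon|)_+\big].
\]
Consider the last average for deterministic $\|\Delta\|\le r$. Its mean is at most $Cr^2$, by the density bound. By symmetrization and contraction, its maximal deviation from the mean has expectation at most $Cr\sqrt{p/n}$. So the last term is $O_\PP(p/n)=o_\PP(n^{-1/2})$. If $d=0$, it is at most $C\|\Delta\|\PP_n[\|U\|^2\one_{|\varepsilon|\le\|U\|\|\Delta\|}]=o_\PP(n^{-1/2})$, with no density needed.

For $\phi=x\psi(\varepsilon)$, Lemma \ref{km} gives
\begin{equation}\label{score}
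\sqrt n\,\PP_n[\widehat w\phi]=\sqrt n\,\PP_n\Big[w\phi+\int\frac{q_\phi}{y}\,dM\Big]+o_\PP(1),\qquad q_\phi(s)=\E[\phi\one_{T\ge s}].
\end{equation}
The integral has variance $\int q_\phi^2\,d\Lambda/y$. On $\{\delta=1\}$ it equals $-\int_0^Yq_\phi\,d\Lambda/y$, so its covariance with $w\phi$ is $-\int q_\phi^2\,d\Lambda/y$. The total variance is therefore $a_n^\top S_3^{-1}(S_1-S_2)S_3^{-1}a_n$.

Finally, $\phi^2$ is uniformly integrable by (H2) and (H4). By (\ref{tail}), the integral is a bounded variable plus one of arbitrarily small variance, uniformly in $n$. Lindeberg's theorem applies.\fin

\noindent\textbf{Proof of Proposition \ref{pr}.}
The variable $\zeta$ is locally Lipschitz in $(\vartheta,\xi)$, and for $s\ne0$,
\begin{equation}\label{der}
\partial_\xi\zeta=\sqrt\kappa\,\ell,\quad \sigma\partial_b\zeta=-\ell U,\quad \sigma\partial_\sigma\zeta=\sqrt\kappa\,\ell\xi-\zeta,\quad t\partial_t\zeta=(1-\kappa\ell)\zeta .
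\end{equation}
Gaussian integration by parts gives $\E[\zeta\xi]=\sqrt\kappa\,\E\ell$. So for $\kappa>0$, (\ref{sys}) is equivalent to $\E\Psi=\sqrt\kappa\,\iota$. On $\{\delta=1\}$ we have almost surely $g>0$, $\kappa\ell<1$ and $s\ne0$.

(i) \emph{Existence.} For $\sigma\ge0$ and $t>0$, let $b$ minimize the strongly convex function $\E[\ell s^2]$. Then $b$ is continuous in $(\sigma,t)$ and $\E[\ell sU]=0$. Consider the continuous functions $F_1=\E\ell-1$ and $F_2=\sigma^2\E\ell-\E[\ell^2s^2]$.

Uniformly in $\sigma$, $F_1$ tends to $-1$ as $t\to0$ and to $\kappa^*/\kappa-1>0$ as $t\to\infty$. Choose $t_-<t_+$ at which it has these signs. At $\sigma=0$ we have $F_2<0$. Next, $\kappa\sigma^2\E\ell=\E[\ell s\sqrt\kappa\sigma\xi]=\E[\ell s(s-Y^*)]$. Hence, for $t\in[t_-,t_+]$,
\[
\kappa F_2=\E[\ell(1-\kappa\ell)s^2]-\E[\ell sY^*]\ge c\sigma^2-C(1+\sigma).
\]
Here we used $\ell(1-\kappa\ell)\ge c\delta g$ and bounded $\E[\ell s^2]$ by its value at $b=0$. Thus $F_2>0$ for large $\sigma$. The Poincar\'e--Miranda theorem gives a common zero of $F_1$ and $F_2$, which solves (\ref{sys}).

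\emph{Uniqueness.} On $\{\delta=1\}$ put $e=(1-\kappa\ell)s=Y^*-U^\top b+\sqrt\kappa\sigma(\xi-\sqrt\kappa\zeta)$. Then $\psi(e)/g=\sigma\zeta/t$, and so $\E[w\rho(e)]<\infty$. Take two solutions with $\E[w\rho(e')]\le\E[w\rho(e)]$. If $e\ne e'$ with positive probability, strict convexity gives $\E[\zeta(e'-e)]<0$. But (\ref{sys}) gives $\E[\zeta(e'-e)]=\kappa\sigma'(1-\E[\zeta\zeta'])\ge0$. Hence $e=e'$.

Comparing the values of $\xi$ at which $e$ and $e'$ change sign, we get $(Y^*-U^\top b)/\sigma=(Y^*-U^\top b')/\sigma'$ on $\{\delta=1\}$. By (H1) and (H2), $\sigma=\sigma'$ and $b=b'$. Since $\E\ell$ increases strictly with $t$, also $t=t'$.

\emph{Invertibility.} For $x=(x_b,x_\sigma,x_t)$, put
\[
\alpha=-U^\top x_b+(\xi-\sqrt\kappa\zeta)x_\sigma,\qquad z=(x_t-x_\sigma)/\sqrt\kappa,\qquad \eta=\ell\alpha+z(1-\kappa\ell)\zeta.
\]
As $\E[\nu\zeta]=\sqrt\kappa\mu$, we have $Jx=\E[\nu\eta]$ and $\E[\zeta\alpha]=0$. If $Jx=0$, then
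\[
0=\E[\eta(\alpha+\kappa z\zeta)]=\E[\ell\alpha^2]+\kappa z^2\E[(1-\kappa\ell)\zeta^2].
\]
So $z=0$, and $\alpha=0$ on $\{\delta=1\}$. Since $\partial_\xi\alpha=(1-\kappa\ell)x_\sigma$, this forces $x=0$. By (\ref{der}), $\E\Psi$ is continuously differentiable for $\kappa>0$, and its Jacobian in $\vartheta$ is $J$ up to positive column factors. Continuity follows from the implicit function theorem.

(ii) At $\kappa=0$ the first equation is $\E[\psi(\log T-U^\top b)U]=0$, whose only solution is $b^0$. The other two give $t(0)$ and $\sigma(0)$. The matrix $J$ is block diagonal, with blocks $-\E[\ell UU^\top]$ and $\left(\begin{smallmatrix}0&1\\-2&2\end{smallmatrix}\right)$.

For small $\kappa>0$, the equation $\E\ell=1$ gives $c\le t\le1/(h_-(\kappa^*-\kappa))$, so $c\delta\le\ell\le C\delta$. Then $\E\zeta^2=1$ and the minimizing property of $b$ give
\[
c\,\E[\delta s^2]\le\sigma^2\le C\,\E[\ell s^2]\le C(1+\kappa\sigma^2).
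\]
Also $\E[\delta s^2]\ge c(1+\|b\|^2)$, by (H1) and (H2). Hence $\vartheta(\kappa)$ stays in a compact subset of $\R^k\times(0,\infty)^2$ as $\kappa\to0$. Each limit point solves the system at $\kappa=0$, which proves continuity.

(iii) Let $\Phi$ be the normal distribution function and $z=(Y^*-U^\top b)/(\sqrt\kappa\sigma)$. After integrating out $\xi$, the integrands in (\ref{sys}) are polynomials in $U$, $z$, $\Phi(z)$ and $\Phi'(z)$, of degree at most two in $z$. Their coefficients are analytic in $(\kappa,\vartheta)$ and locally bounded uniformly in $g$.

Since $U$ is bounded, $|\mathrm{Im}\,z|\le|\mathrm{Re}\,z|/2+C$ in a small complex neighborhood of any $(\kappa,\vartheta)$ with $\kappa>0$. Both $\Phi$ and $\Phi'$ are bounded on this region. So the system is analytic, and hence so is $b(\cdot)$ on $(0,\kappa^*)$. As $b_j(0+)=b_j^0\neq0$, the claim follows.\fin

The next lemma is the local Crofton--Steiner identity that we need. Let $\cV$ be a Euclidean space of dimension $m$, let $2\le d\le m-2$, and define $\varphi\in(0,\pi/2)$ by $\sin^2\varphi=d/m$. Let $f:\cV\to\R$ be strongly convex, continuously differentiable, and quadratic on each of finitely many polyhedra covering $\cV$. Assume $\nabla f(0)\neq0$. On
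\[
\mathcal M=\{v\ne0:\ \nabla f(v)\neq0,\ \langle v,\nabla f(v)\rangle=0\},
\]
put $a=v/\|v\|$, $\nn=\nabla f(v)/\|\nabla f(v)\|$ and $\Theta(v)=a\cos\varphi+\nn\sin\varphi$. Where $H=\nabla^2f(v)$ exists, let $K(v)$ be the compression to $\{a,\nn\}^\perp$ of
\[
\frac{\|v\|}{\|\nabla f(v)\|}\Big(H-\frac{Haa^\top H}{a^\top Ha}\Big).
\]
Let $\alpha_j$ be the eigenvalues of $K(v)\tan\varphi$. Let $B(v)$ be a sum of independent Bernoulli variables with parameters $\alpha_j/(1+\alpha_j)$.

\begin{lemma}\label{geo}
The map $\Theta$ is injective. Let $v_\cL$ minimize $f$ on a uniformly distributed $d$-dimensional subspace $\cL$. Let $o$ be uniform on the unit sphere, and put $v^\circ=\Theta^{-1}(o)$. Then, for bounded measurable $F$,
\[
\E F(v_\cL)=\E[R\,F(v^\circ)],\qquad R=C_{m,d}\,\PP[B(v^\circ)=d-1\mid o],
\]
with $R=0$ if $o\notin\Theta(\mathcal M)$. The constant $C_{m,d}$ does not depend on $f$, and $C_{m,d}\sim\sqrt{4\pi d(1-d/m)}$ as $d,\,m-d\to\infty$.
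\end{lemma}

\noindent\textbf{Proof of Lemma \ref{geo}.}
Suppose that $\Theta(v)=\Theta(v')$ with $v\ne v'$ and $f(v')\le f(v)$. Strict convexity gives $\langle\nn,v'\rangle=\langle\nn,v'-v\rangle<0$. Then $\cos\varphi=\langle\Theta(v),a'\rangle<\cos\varphi$, which is impossible.

A point $v\in\mathcal M$ minimizes $f$ on the line $\R a$. So $\mathcal M$ is parametrized by $a$ in the hemisphere $\langle a,\nabla f(0)\rangle<0$ with one point removed. By strong convexity, $v$ and $\nn$ are locally Lipschitz in $a$. The set $\mathcal M$ lies in finitely many ellipsoids, each of which meets a hyperplane in dimension at most $m-2$. Hence $v$ is interior to one of the polyhedra for almost every $a$.

At such a point, differentiate $\langle a,\nabla f(v)\rangle=0$ in a direction $da\in\mathcal W=\{a,\nn\}^\perp$. This gives $d\|v\|=-\|v\|\,a^\top H\,da/a^\top Ha$, and so $d\nn=K\,da$. In the direction $da=\nn$, orthonormality of $(a,\nn)$ gives $d\nn\in-a+\mathcal W$. The differential of $a\mapsto\Theta$ is thus block triangular. By the area formula, the direction of $v^\circ$ has, with respect to the uniform law, the sub-probability density
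\begin{equation}\label{steiner}
\det(I\cos\varphi+K\sin\varphi)=\cos^{m-2}\varphi\,\prod_j(1+\alpha_j).
\end{equation}

Now consider the map $(a,\cL')\mapsto\cL=\R a\oplus\cL'$, where $\cL'$ is a $(d-1)$-dimensional subspace of $\mathcal W$. Such an $\cL$ contains $v$ and is orthogonal to $\nabla f(v)$, so $v_\cL=v$. Almost every $\cL$ has $v_\cL\in\mathcal M$, and then it has exactly one preimage.

Write $\mathcal W=\cL'\oplus\cL''$ orthogonally. The tangent space $\mathrm{Hom}(\R a\oplus\cL',\R\nn\oplus\cL'')$ at $\cL$ has four orthogonal blocks. Motions of $\cL'$ with $a$ fixed map isometrically onto $\mathrm{Hom}(\cL',\cL'')$. The other three blocks are $\langle da,\nn\rangle$, $P_{\cL''}da$ and $-P_{\cL'}d\nn$, where $P$ denotes orthogonal projection. The Jacobian is therefore $\det(P_{\cL'}K|_{\cL'})$.

The sum of these determinants over the coordinate subspaces of any orthonormal basis is $\mathsf e_{d-1}(K)$, the elementary symmetric polynomial of degree $d-1$ in the eigenvalues. So their average over $\cL'$ is $\mathsf e_{d-1}(K)/\binom{m-2}{d-1}$. By the area formula, the direction of $v_\cL$ has density $c_{m,d}\,\mathsf e_{d-1}(K)$, with $c_{m,d}$ independent of $f$. Since $\PP[B=d-1]=\mathsf e_{d-1}(\alpha)/\prod_j(1+\alpha_j)$, division by (\ref{steiner}) gives the identity, with
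\[
C_{m,d}=c_{m,d}/(\sin^{d-1}\varphi\,\cos^{m-d-1}\varphi).
\]

To find the constant, take $f(v)=\|v-v_0\|^2/2$ with $\|v_0\|=1$. If $\omega$ is the angle between $a$ and $v_0$, then $K=I\cot\omega$. For $v=v_\cL$, $\cos^2\omega$ has the Beta law with parameters $d/2$ and $(m-d)/2$. Comparing densities gives
\[
c_{m,d}\binom{m-2}{d-1}=\frac{2\,\mathrm B(1/2,(m-1)/2)}{\mathrm B(d/2,(m-d)/2)},
\]
where $\mathrm B$ is the Beta function. Stirling's formula completes the proof.\fin

From now on, $N=\sum_i\delta_i$. The matrices $\bU,\bZ$ and the vectors $\by,\bxi$ collect $U_i^\top$, $Z_i^\top$, $Y_i^*$ and $\xi_i$ over the $N$ uncensored observations. We write $z_j$ for the columns of $\bZ$, and $\mathcal D=(U_i,Y_i,\delta_i)_{i\le n}$. Under (H5), $\bZ$ has independent entries given $\mathcal D$, and the weights depend only on $\mathcal D$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}.}
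\emph{Step 1: reduction to a random subspace.} Condition on $\mathcal D$. W.h.p., $\bU$ has rank $k$ and $m=N-k\ge d+2$. Let $\cV$ be the orthogonal complement of the columns of $\bU$, with projection $\Pi$. For $v\in\cV$ put
\[
f(v)=\min_b\sum_{\delta_i=1}\widehat w_i\,\rho(Y_i^*-U_i^\top b-v_i),
\]
with minimizer $\bar b(v)$ and residuals $e_i$. Then $f$ is strongly convex and $\nabla f(v)=-(\widehat w_i\psi(e_i))_i$. Its minimizer $\Pi\by$ is non-zero almost surely. For a given sign pattern of the residuals, $\bar b$ is affine. So $f$ is piecewise quadratic, and its Hessian is the restriction to $\cV$ of
\begin{equation}\label{hess}
\bD-\bD\bU(\bU^\top\bD\bU)^{-1}\bU^\top\bD,\qquad \bD=\operatorname{diag}(\widehat w_ih(e_i)).
\end{equation}
The column space $\cL$ of $\Pi\bZ$ is uniform, and
\[
\Pi\bZ\widetilde\theta_n=v_\cL,\qquad \widetilde b_n=\bar b(v_\cL)-(\bU^\top\bU)^{-1}\bU^\top\bZ\widetilde\theta_n .
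\]
Given $\cL$, the restriction of $\Pi\bZ\bZ^\top\Pi$ to $\cL$ is Wishart with $m$ degrees of freedom. Hence $\|v_\cL\|^2/\|\widetilde\theta_n\|^2$ is $\chi^2_{m-d+1}$ and independent of $\cL$. By rotation invariance, the direction of $\widetilde\theta_n$ is uniform and independent of both. Also, $\bU^\top\bZ$ is independent of $\Pi\bZ$.

Apply Lemma \ref{geo} with $o=-\Pi\bxi/\|\Pi\bxi\|$, and call the weight $R_n$. Set $R_n=0$ when the conditions on $\mathcal D$ fail. Up to $o(1)$ in total variation, $(\widetilde b_n,\widetilde\theta_n)$ has the law of
\begin{equation}\label{rep}
\big(\bar b(v^\circ)+r(\bU^\top\bU)^{-1}\bU^\top\bxi,\ \ r\,o'\big)\quad\text{under }R_n\,d\PP,\qquad r^2=\|v^\circ\|^2/\chi^2_{m-d+1}.
\end{equation}
Here the chi-square variable and the uniform direction $o'\in\R^d$ are independent of everything else. Steps 2--4 are carried out under $\PP$.

\emph{Step 2: estimating equations for $v^\circ$.} A hat on $\ell$, $\zeta$ or $\Psi$ means that $g=\widehat G_n(Y_i)$ in (\ref{defs}). Put $\chi_n=\|\Pi\bxi\|^2/m$. Suppose that $\vartheta=(b,\sigma,t)$ solves, with $\kappa_n$ in place of $\kappa$,
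\begin{equation}\label{emp}
\PP_n\widehat\Psi=\sqrt{\kappa_n}\,\chi_n\,\iota .
\end{equation}
Regard $\widehat\zeta$ as a vector of $\R^N$, and put $v=\kappa_n\sigma\widehat\zeta-\sqrt{\kappa_n}\sigma\Pi\bxi$ and $e_i=(1-\kappa_n\widehat\ell_i)s_i$. The first $k$ equations say that $\bU^\top\widehat\zeta=0$, so $v\in\cV$. Since $\widehat w_i\psi(e_i)=\sigma\widehat\zeta_i/t$, they also show that the $e_i$ are the residuals at $v$, with
\begin{equation}\label{bbar}
\bar b(v)=b-\sqrt{\kappa_n}\,\sigma(\bU^\top\bU)^{-1}\bU^\top\bxi,\qquad \nabla f(v)=-\sigma\widehat\zeta/t.
\end{equation}
Thus $v+\kappa_nt\nabla f(v)=-\sqrt{\kappa_n}\sigma\Pi\bxi$. The last two equations say that $v\perp\nabla f(v)$ and $\|\kappa_nt\nabla f(v)\|^2=(d/m)\kappa_n\sigma^2\|\Pi\bxi\|^2$. Therefore $v=v^\circ$, and
\begin{equation}\label{norm}
\|v^\circ\|^2=(m-d)\kappa_n\sigma^2\chi_n,\qquad \tan\varphi\,\|v^\circ\|/\|\nabla f(v^\circ)\|=\kappa_nt .
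\end{equation}

\emph{Step 3: solution of the equations.} Write $\partial^*\phi=\xi\phi-\partial_\xi\phi$, so that $\partial^*\zeta=\xi\zeta-\sqrt\kappa\ell$. Let $\phi$ be any of $\Psi$, $\partial^*\zeta$, $\ell^2$. We claim that, uniformly over $(\kappa',\vartheta')$ in any shrinking neighborhood of $(\kappa,\vartheta(\kappa))$,
\begin{equation}\label{lin}
\sqrt n\big(\PP_n\widehat\phi(\kappa',\vartheta')-\E\phi(\kappa',\vartheta')\big)=\sqrt n(\PP_n-\E)\big(\phi+\cK[\dot\phi]\big)+o_\PP(1),
\end{equation}
with the right side evaluated at $(\kappa,\vartheta(\kappa))$.

For uncensored observations and $g$ between $G_0(Y_i)$ and $\widehat G_n(Y_i)$, the denominator in (\ref{defs}) is w.h.p.\ at least $c$. This is automatic if $\kappa>0$. If $\kappa=0$, it follows from (H3) and Lemma \ref{km}(i). Hence $\phi$ and $\dot\phi$ have the square-integrable envelope $C\delta(1+|Y^*|+\|U\|+|\xi|)^2$.

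The functions $\Psi$ and $\xi\zeta$ are Lipschitz in $(\sqrt{\kappa'},\vartheta')$ with a constant of the same form. The functions $\ell$ and $\ell^2$ are combinations of the VC class $\one_{s\ge0}$ with bounded Lipschitz coefficients. All these classes are Donsker (van der Vaart, 1998, Chapter 19). They are $L^2$-continuous at the limit parameter because $s\neq0$ almost surely. This gives the term $\phi$ in (\ref{lin}).

By the mean value theorem, replacing $G_0$ by $\widehat G_n$ adds $n^{-1/2}\sum_i\dot\phi_i'D_i$, where $\dot\phi_i'$ is evaluated, coordinatewise, at $(\kappa',\vartheta')$ and an intermediate $g$. The function $\dot\phi$ is almost surely continuous at the limit point, and $\max_i|D_i|\to0$. The law of large numbers for its local oscillation gives $\sup\PP_n\|\dot\phi'-\dot\phi\|^2=o_\PP(1)$. The Cauchy--Schwarz inequality and Lemma \ref{km} now give (\ref{lin}).

Let $(b_n,\sigma_n,t_n)=\vartheta(\kappa_n)$, and use the local coordinates
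\[
\vartheta_n(x)=\big(b_n+\sigma_nx_b/\sqrt n,\ \ \sigma_n(1+x_\sigma/\sqrt d),\ \ t_n(1+x_t/\sqrt d)\big).
\]
By (\ref{der}), up to column factors tending to $1$, the Jacobian of $x\mapsto\sqrt n\,\E\Psi(\kappa_n,\vartheta_n(x))$ is given by the formula for $J$ with $\mu$ replaced by
\[
\E[\nu\zeta]/\sqrt{\kappa_n}=\big(\E[\zeta U]/\sqrt{\kappa_n},\ \E\ell,\ 2\E\zeta^2\big).
\]
The quantity $(\sigma/t)\E[\zeta U]$ vanishes at $x=0$. It is Lipschitz in $(b,\sqrt{\kappa_n}\sigma,\kappa_nt)$, which moves by $O(n^{-1/2})$ for bounded $x$. So $\E[\zeta U]/\sqrt{\kappa_n}=O(d^{-1/2})$. The Jacobian therefore tends to $J$ uniformly on bounded sets, also when $\kappa=0$.

Next, $\|\Pi\bxi\|^2=\sum_i\delta_i\xi_i^2-O_\PP(1)$. Hence $\sqrt n(\chi_n-1)=\sqrt n\,\PP_n\omega+o_\PP(1)$, where $\omega=\delta(\xi^2-1)/\kappa^*$. Uniformly for bounded $x$, we obtain
\[
\sqrt n\big(\PP_n\widehat\Psi-\sqrt{\kappa_n}\chi_n\iota\big)=Jx+\sqrt n(\PP_n-\E)\big(\Psi+\cK[\dot\Psi]-\sqrt\kappa\,\omega\iota\big)+o_\PP(1).
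\]
The left side is continuous in $x$, and $J$ is invertible. By Brouwer's theorem, (\ref{emp}) has w.h.p.\ a solution $(b^\circ,\sigma^\circ,t^\circ)$ with $x=O_\PP(1)$. It satisfies
\[
\sqrt n(b^\circ-b_n)=\sqrt n(\PP_n-\E)I+o_\PP(1),\qquad I=L\big(\Psi+\cK[\dot\Psi]-\sqrt\kappa\,\omega\iota\big).
\]
By (\ref{norm}), $r^2/\kappa_n\to\sigma^2(\kappa)$ in probability. By (\ref{bbar}), the first component of (\ref{rep}) is $b^\circ+o_\PP(n^{-1/2})$.

\emph{Step 4: the weight $R_n$.} By (\ref{hess}) and (\ref{norm}), $K(v^\circ)\tan\varphi$ is obtained from $\kappa_nt^\circ\bD$ by a perturbation of rank at most $k+1$ and a compression of codimension $k+2$. By interlacing, their eigenvalue counting functions differ by $O(1)$. The map $\alpha\mapsto\alpha/(1+\alpha)$ sends the $i$th diagonal entry of $\kappa_nt^\circ\bD$ to $\kappa_n\widehat\ell_i$. So $B(v^\circ)$ has conditional mean $d\,\PP_n\widehat\ell+O(1)$ and conditional variance $d\,\PP_n[\widehat\ell-\kappa_n\widehat\ell^{\,2}]+O(1)$.

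For every parameter and every $g$, the variable $\partial^*\zeta$ and its derivative in $g$ have mean zero given $(U,Y,\delta)$. So their Kaplan--Meier term in (\ref{lin}) vanishes. Using (\ref{emp}), we get
\[
Q_n:=\sqrt d(\PP_n\widehat\ell-1)=\sqrt d(\chi_n-1)-\sqrt n\,\PP_n\partial^*\widehat\zeta=\sqrt n\,\PP_nQ+o_\PP(1),\qquad Q=\sqrt\kappa\,\omega-\partial^*\zeta.
\]
If $B$ is a sum of independent Bernoulli variables, then $\PP[B=j]$ differs from the normal density with the same mean and variance by at most $C/\Var B$, uniformly in $j$ (Platonov's bound; see Pitman, 1997). With the asymptotics of $C_{m,d}$, this gives
\[
R_n=\frac{\varsigma}{\varsigma_0}\exp\Big(-\frac{Q_n^2}{2\varsigma_0^2}\Big)+o_\PP(1),\qquad \varsigma^2=2\Big(1-\frac\kappa{\kappa^*}\Big),\quad \varsigma_0^2=1-\kappa\E\ell^2>0.
\]

\emph{Step 5: the limit law.} We use the Gaussian identities
\[
\E[F\,\partial^*\phi]=\E[\phi\,\partial_\xi F],\qquad \E[\partial^*\phi_1\,\partial^*\phi_2]=\E[\phi_1\phi_2]+\E[\partial_\xi\phi_1\,\partial_\xi\phi_2].
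\]
Since $\omega=\partial^*(\delta\xi)/\kappa^*$ and $\partial_\xi\Psi=\sqrt\kappa\ell\nu+\zeta(2\iota-\mu)$, they give
\begin{gather*}
\Var\omega=2/\kappa^*,\qquad \Cov(\omega,\partial^*\zeta)=2\sqrt\kappa/\kappa^*,\qquad \Var\partial^*\zeta=1+\kappa\E\ell^2,\\
\Cov(\Psi,\omega)=\sqrt\kappa\,(J_\sigma+2\iota)/\kappa^*,\qquad \Cov(\Psi,\partial^*\zeta)=2\iota-J_t .
\end{gather*}
The variable $\cK[\dot\Psi]$ does not involve $\xi$, so it is uncorrelated with $\omega$ and $\partial^*\zeta$. Also $LJ_\sigma=LJ_t=0$. Therefore
\[
\Var Q=\varsigma^2-\varsigma_0^2,\qquad \Cov(I,Q)=-\varsigma^2L\iota,\qquad \Var I=V(\kappa)+\varsigma^2L\iota\iota^\top L^\top .
\]
Let $(I_\infty,Q_\infty)$ be centered Gaussian with these covariances, and put $R_\infty=(\varsigma/\varsigma_0)e^{-Q_\infty^2/(2\varsigma_0^2)}$. By the central limit theorem, $(\sqrt n(b^\circ-b_n),R_n)\Rightarrow(I_\infty,R_\infty)$.

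The value of $\Var Q$ gives $\E R_\infty=1$. Since $R_n\ge0$ and $\E R_n\le1$, the sequence $R_n$ is uniformly integrable. Hence convergence in probability is preserved under $R_n\,d\PP$, and the limit law under that measure is the law of $I_\infty$ under $R_\infty\,d\PP$.

This is the law of $I_\infty$ given $Q_\infty+Q'=0$, where $Q'\sim\mathcal N(0,\varsigma_0^2)$ is independent. It is centered normal with covariance
\[
\Var I-\varsigma^{-2}\Cov(I,Q)\Cov(I,Q)^\top=V(\kappa).
\]
Finally, $\sqrt d\,a_n^\top o'\Rightarrow\mathcal N(0,1)$ independently of the rest. The theorem follows from (\ref{rep}).\fin

\noindent\textbf{Proof of Corollary \ref{co}.}
Let $\kappa\downarrow0$ and put $\Delta=b(\kappa)-b^0=o(1)$. Integrating out $\cC$ in the first equation of (\ref{sys}) gives
\[
\E\big[U\psi(\varepsilon-U^\top\Delta+\sqrt\kappa\sigma\xi)\big]=\kappa\,t(0)\,\E\big[Uh(\varepsilon)\psi(\varepsilon)/G_0(T)\big]+o(\kappa).
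\]
Moreover, $\E\psi(\varepsilon+u)=\E\psi(\varepsilon)+u\,\E h(\varepsilon)+u^2\{(2\tau-1)f_\varepsilon(0)+\eta(u)\}$, where $\eta$ is bounded and tends to $0$ at $0$. So the left side above equals
\[
-\E[h(\varepsilon)UU^\top]\Delta+\kappa(2\tau-1)f_\varepsilon(0)\sigma^2(0)\E U+O(\|\Delta\|^2)+o(\kappa).
\]
Thus $\Delta=\kappa b^1+o(\kappa)$, and Theorem \ref{th2} gives both statements.\fin

\begin{lemma}\label{pil}
Under (H3), in each of the settings (a), (b), (c), we have $\widetilde b_n\to b^*$ in probability and $\max_{j\notin\cA}|\widetilde\beta_{n,j}|=O_\PP(r_n)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{pil}.}
Setting (a) follows from Theorem \ref{th1}(i).

\emph{Setting (b).} Condition on $\mathcal D$. W.h.p., $N-p\ge cn$, the uncensored weights lie in $[1,C]$, $\bU^\top\bU\ge cnI_k$, and $\|\by\|^2+\|\bU\|^2\le Cn$. We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013). For a column $z$ of $\bZ$ and a fixed matrix with $\|A\|\le C$, it states that
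\[
\PP[|z^\top Az-\operatorname{tr}A|>x]\le2\exp(-c\min(x^2/n,x)).
\]
Fit the model without the column $z_j$, and let $u$ be the gradient of the criterion with respect to the fitted values. It is independent of $z_j$ and orthogonal to the other columns, and $\|u\|^2\le Cn$. Let $\Delta_j$ be the distance from $z_j$ to the span of the other columns. Comparing the two fits by strong convexity gives
\[
0\ge\widetilde\theta_{n,j}\,u^\top z_j+h_-\widetilde\theta_{n,j}^{\,2}\Delta_j^2/2 .
\]
W.h.p., simultaneously for all $j$, we have $\Delta_j^2\ge cn$ and $|u^\top z_j|\le C\sqrt{n\log p}$. So the pilot is unique and $\max_j|\widetilde\theta_{n,j}|=O_\PP(r_n)$.

To identify the limit of $\widetilde b_n$, let $\Gamma_\bZ(b)$ be the minimum of the criterion (\ref{pilot}) over $\theta$. Fix $b$. Replace $\rho$ by its convolution $\rho_\eta$ with a smooth symmetric probability kernel rescaled to $[-\eta,\eta]$. Then
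\[
|\rho_\eta-\rho|\le C\eta^2,\qquad h_-\le\rho_\eta''\le h_+,\qquad |\rho_\eta'''|\le C/\eta.
\]
Put $F(x)=\sum_{\delta_i=1}\widehat w_i\rho_\eta(Y_i^*-U_i^\top b-x_i)$. Until $\eta$ is sent to zero, constants may depend on $\eta$ and $b$.

Let $\cL_0$ be a subspace of dimension less than $d$, and let $z$ be an independent column as in (H5). Let $x_0$ minimize $F$ on $\cL_0$, and put $u=\nabla F(x_0)$ and $H=\nabla^2F(x_0)$. Let $P$ be the $H$-orthogonal projection with kernel $\cL_0$. Then $\|u\|^2\le Cn$, $\|P\|\le C$ and $\alpha=\operatorname{tr}(P^\top HP)\ge cn$. On $\cL_0+\R z$, the quadratic Taylor polynomial of $F$ at $x_0$ is minimized at $x_0+x_1$, where
\[
x_1=-(u^\top z)Pz/(z^\top P^\top HPz).
\]
At this point, $F$ differs from the polynomial by at most $C\sum_i|x_{1i}|^3$. The squared norm of the projection of $\nabla F$ on $\cL_0+\R z$ is at most $C\sum_ix_{1i}^4$. By strong convexity, $F(x_0+x_1)$ therefore exceeds the minimum by at most $C\sum_ix_{1i}^4$.

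The variable $u^\top z/\sqrt n$ and the coordinates of $Pz$ have bounded moments of every order. Also, $z^\top P^\top HPz-\alpha$ is $O(\sqrt n)$ in $L^4$, and it is at least $-\alpha/2$ outside an event of probability $2e^{-cn}$. On that event we use only that both minima lie in $[0,Cn]$. Thus
\[
\min_{\cL_0+\R z}F-\min_{\cL_0}F=-\frac{(u^\top z)^2}{2\alpha}+O(n^{-1/2})\quad\text{in }L^2,
\]
uniformly in $\cL_0$. The mean of the leading term does not depend on the law of $z$.

Replacing the columns one at a time by those of a Gaussian matrix $\mathbf G$ therefore changes the expected minimum by $O(\sqrt n)$. By the Efron--Stein inequality, both minima have variance $O(n)$. Letting $\eta\to0$ gives $\Gamma_\bZ(b)-\Gamma_{\mathbf G}(b)=o_\PP(n)$. This holds uniformly on compact sets, since both functions are convex with values in $[0,Cn(1+\|b\|^2)]$.

Let $b_{\mathbf G}$ minimize $\Gamma_{\mathbf G}$. By Theorem \ref{th2}, $b_{\mathbf G}\to b(\kappa)$. The squared distance from a fixed unit vector to the column space of $\mathbf G$ is $1-d/N+o_\PP(1)$. By polarization, this holds uniformly over unit vectors in the column space of $\bU$. Strong convexity then gives $\Gamma_{\mathbf G}(b)-\Gamma_{\mathbf G}(b_{\mathbf G})\ge cn\|b-b_{\mathbf G}\|^2$ w.h.p. As $\Gamma_\bZ$ is convex, $\widetilde b_n-b_{\mathbf G}\to0$.

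\emph{Setting (c).} Put $A=(\bZ\bZ^\top)^{-1}$. The minimum-norm solution $(b,\theta)$ of $\bU b+\bZ\theta=\by$ satisfies
\[
b=(I_k+\bU^\top A\bU)^{-1}\bU^\top A\by,\qquad \|\theta\|^2\le\by^\top A\by.
\]
For fixed $x\neq0$, the variable $\|x\|^2/x^\top Ax$ is $\chi^2_{d-N+1}$. Polarization and the law of large numbers give $(p/n)b\to b^*$ and $\|\theta\|^2=O_\PP(n/d)$. The direction of $\theta$ is uniform, so $(p/n)\max_j|\theta_j|=O_\PP(r_n)$.\fin

\noindent\textbf{Proof of Theorem \ref{th3}.}
Let $\check\beta$ minimize the penalized criterion among vectors supported on $\cA$. We have
\[
|\rho(\varepsilon-u)-\rho(\varepsilon)+\psi(\varepsilon)u-h(\varepsilon)u^2/2|\le u^2\one_{|\varepsilon|\le|u|}.
\]
By (\ref{lln}) and Lemma \ref{pil}, the increment of the criterion from $\beta^0_\cA$ to $\beta^0_\cA+x/\sqrt n$ is, for each fixed $x$,
\[
-x^\top\sqrt n\,\PP_n[\widehat w\psi(\varepsilon)X_\cA]+x^\top S_{3,\cA}x/2+l_0x^\top\omega^*+o_\PP(1).
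\]
By (\ref{score}), the score converges in law to $\mathcal N(0,S_{1,\cA}-S_{2,\cA})$. For a convex process with such an expansion, the minimizer differs by $o_\PP(1)$ from that of the quadratic (Hjort and Pollard, 1993). So $\check\beta_\cA$ has the limit in (ii). In particular, its coordinates are w.h.p.\ non-zero.

Put $\check u_i=\widehat w_i\psi(Y_i^*-X_i^\top\check\beta)$ and $u_i^0=\widehat w_i\psi(\varepsilon_i)$. By the subgradient conditions, $\check\beta$ is the unique unrestricted minimizer if $\bU$ has full rank and
\begin{equation}\label{kkt}
\max_{j\notin\cA}\ |\widetilde\beta_{n,j}|^\gamma\,\Big|\sum_i\check u_iX_{ij}\Big|<\lambda_n .
\end{equation}
Since $\psi$ is Lipschitz, $\|\check u-u^0\|=O_\PP(1)$. The assumptions imply $\log p=o(n)$, so $\max_j\sum_iX_{ij}^2=O_\PP(n)$. Replacing $\check u$ by $u^0$ thus changes each sum in (\ref{kkt}) by $O_\PP(\sqrt n)$, uniformly in $j$.

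We claim that $\max_j|\sum_iu_i^0X_{ij}|=O_\PP(\sqrt{n\log p})$. For $j\le k$, this follows from (\ref{lln}). For $j>k$ in (b) and (c), the sums are sub-Gaussian given $\mathcal D$, and $\|u^0\|^2=O_\PP(n)$. For $j>k$ in (a), replacing $\widehat w$ by $w$ costs at most $C\sum_i|D_i\psi(\varepsilon_i)|=O_\PP(\sqrt n)$. The resulting sums are centered, and symmetrization with Hoeffding's inequality gives the claim.

By Lemma \ref{pil}, the left side of (\ref{kkt}) is $O_\PP(r_n^\gamma\sqrt{n\log p})=o_\PP(\lambda_n)$. So $\widehat\beta_n=\check\beta$ w.h.p., which proves (i) and (ii).

For the converse, note that $\widehat\cA_n=\cA$ implies (\ref{kkt}) with $\le$. Put $S=\sum_iu_i^0Z_i$. The law of $(\widetilde\theta_n,S)$ is invariant under a common rotation of $\R^d$. W.h.p., $\|S\|^2\ge cnd$ and, by Theorem \ref{th2}, $\|\widetilde\theta_n\|^2\ge cd/n$.

Given the two norms and the angle $\alpha$ between the vectors, their directions are distributed as $o_1$ and $o_1\cos\alpha+o_2\sin\alpha$. Here $(o_1,o_2)$ is the Gram--Schmidt orthonormalization of two independent standard normal vectors $g_1,g_2$, and $\max_j|\sqrt d\,o_{lj}-g_{lj}|=o_\PP(1)$ for $l=1,2$.

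Let $x=\sqrt{(\log d)/2}$. Since $d\,\PP[\xi>x]^2\to\infty$, for each choice of sign there is w.h.p.\ an index $j$ with $\pm g_{1j}>x$ and $g_{2j}>x$. Choose the sign of $\cos\alpha$. For that index, $|\widetilde\theta_{n,j}|\ge cr_n$ and $|S_j|\ge c\sqrt{n\log p}$. The left side of (\ref{kkt}) is then w.h.p.\ at least $cr_n^\gamma\sqrt{n\log p}$, which exceeds $\lambda_n$.\fin

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Amelunxen, D., Lotz, M., McCoy, M. B., Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3.

Bang, H., Tsiatis, A. A. (2000). Estimating medical costs with censored data. \emph{Biometrika} 87.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Cheng, C., et al. (2022). $\ell_0$-regularized high-dimensional accelerated failure time model. \emph{Comput. Statist. Data Anal.} 170.

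Ciuperca, G. (2021). Variable selection in high-dimensional linear model with possibly asymmetric errors. \emph{Comput. Statist. Data Anal.} 155.

Ciuperca, G. (2024). Right-censored models by the expectile method. arXiv:2402.03203.

Ciuperca, G. (2025). Right-censored models on massive data. arXiv:2502.00178.

Donoho, D., Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110.

Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124.

Goldstein, L., Nourdin, I., Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27.

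Gu, Y., Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. \emph{Ann. Statist.} 44.

Han, Q., Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51.

Hjort, N. L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Hu, J., Chai, H. (2013). Adjusted regularized estimation in the accelerated failure time model with high dimensional covariates. \emph{J. Multivariate Anal.} 122.

Huang, J., Ma, S. (2010). Variable selection in the accelerated failure time model via the bridge method. \emph{Lifetime Data Anal.} 16.

Huang, J., Ma, S., Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. \emph{Statist. Sinica} 18.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.

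Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J. Combin. Theory Ser. A} 77.

Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Schneider, R., Weil, W. (2008). \emph{Stochastic and Integral Geometry}. Springer.

Seipp, A., et al. (2021). Weighted expectile regression for right-censored data. \emph{Stat. Med.} 40.

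Shorack, G. R., Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.

Sterzinger, P. (2026). Proportional-limit asymptotics for Diaconis--Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{J. Multivariate Anal.} 45.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. \emph{Scand. J. Statist.} 23.

Sur, P., Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116.

Thrampoulidis, C., Abbasi, E., Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

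Wang, X., Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. \emph{J. R. Stat. Soc. B} 78.

Zhao, Q., Sur, P., Cand\`es, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
\par}
\end{document}
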